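# Network-Independent LTI Control for Distributed Optimization With Step Disturbances: The Optimal Rate Is $t^{-1/2}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents that measure only a local gradient and a sum of relative outputs must agree, despite input disturbances, on the minimizer of a sum of scalar convex costs, at least one of which is strongly convex. We ask whether one linear time-invariant (LTI) design can achieve this on every connected undirected graph. For integrator agents with step disturbances, no finite-dimensional design can. Moreover, no LTI design of any dimension has error $o(t^{-1/2})$ on all such problems, and none also rejects ramps. We then give a controller built on an integrator of order one half, with no gain to tune. It converges globally on every such graph, for integrator agents with steps and sinusoids of known frequencies, and for a class of passive nonlinear agents with steps. If the costs are twice differentiable at the optimum, its error is $O(t^{-1/2})$, with an explicit leading term.**

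***Index Terms*—Distributed optimization, disturbance rejection, fractional integrator, fundamental limitations, internal model, scalability.**

## I. INTRODUCTION

Integral action has two distinct uses in multiagent systems. In distributed optimization, it removes the bias caused by unequal local gradients [2], [3]. In consensus control, it rejects constant disturbances, and internal models extend this to sinusoids [4], [5]. For integrator agents on undirected graphs, each task can be performed with fixed gains, whatever the size of the network.

Wang, Hong, and Ji [1] solved both tasks at once for nonlinear agents subject to steps, sinusoids, and ramps. Their controller is linear, uses only the measured gradient and a sum of relative outputs, and needs only one strongly convex cost. Its gain, however, is chosen after the network is known. Later designs such as [6] and [7] cover more general agents and graphs, but they exchange auxiliary variables and measure each agent's own output. We ask whether the dependence on the network can be removed with the measurements of [1], and at what price.

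The closest earlier results concern scale fragility. Fixed local controllers lose stability in large formations when the loop contains three integrators [8], [9]. Tegling, Bamieh, and Sandberg [10] extended this to general graph families and noted that its consequences for integral control were far from fully explored. Structural conditions on finite-dimensional optimization algorithms are given in [11]. These works do not determine what remains achievable on all networks by controllers of unrestricted order. Fractional dynamics have also been used in distributed optimization, for fractional-order agents with disturbances [12] and as gradient memory [13]. To our knowledge, they have not been shown to be necessary or rate-optimal for a network problem of this kind.

Our contributions are as follows.

1) We prove a limitation on all network-independent LTI designs for integrator agents with steps. If the error due to a disturbance is $O(t^{-\alpha})$ and the error due to unequal costs is $O(t^{-\beta})$, with $\alpha,\beta\in(0,1)$, then $\alpha+\beta\le1$. Such a design cannot be finite-dimensional and cannot reject ramps.

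2) We attain $\alpha=\beta=1/2$ for costs that are twice differentiable at the optimum. Global convergence needs no Lipschitz condition on the gradients and, for step disturbances, no growth condition on the monotone nonlinearity of the agents.

3) We show that the order one half is forced. Any LTI design with this rate must have the low-frequency gain of a half-integrator at the agents of a test ring that have affine costs.

The lower bound uses a conformal mapping as in Tannenbaum's gain margin theory [14]. That loops of fractional order tolerate arbitrary gains goes back to Bode [15].

Section II states the problem, and Section III prepares the tools. Section IV contains the main results, Section V gives examples, and Section VI concludes.

*Notations:* $\mathbf 1$ is the vector of ones, $\hat x$ is the Laplace transform of $x$, and $\mathbb C_+=\{\operatorname{Re}s>0\}$. Square roots are principal. We write $x\asymp y$ if $x/y$ stays between two positive constants. The letter $c$ denotes constants that do not depend on time and may change from line to line.

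## II. PROBLEM FORMULATION

Consider $N$ agents on a weighted undirected graph with Laplacian $L$. Agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$. The first two assumptions are those of [1].

*Assumption 1:* The graph is connected.

*Assumption 2:* Each $f_i$ is convex and differentiable, and some $f_{i_0}$ is $m$-strongly convex with $m>0$.

Then $\sum_if_i$ has a unique minimizer $y^*$. Let $H_0$ be the diagonal matrix whose only nonzero entry is $m$, in position $i_0$. Since $\ker L$ is spanned by $\mathbf 1$, we have $\bar m:=\lambda_{\min}(L+H_0)>0$.

The agents have scalar inputs and outputs and obey

$$\dot z_i=A_iz_i+B_iy_i,\qquad \dot y_i=-C_iz_i-\phi_i(y_i)+q_i(t)+u_i. \tag{1}$$

An agent is an *integrator* if $z_i$ is absent and $\phi_i=0$. The next two assumptions are used for the positive results.

*Assumption 3:* Each $\phi_i$ is $C^1$ and nondecreasing. Each $A_i$ is Hurwitz, and some $P_i\succ0$ satisfies $P_iA_i+A_i^\top P_i\preceq0$ and $P_iB_i=C_i^\top$.

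*Assumption 4:* $q_i=q_{i0}+\tilde q_i$, where $q_{i0}$ is an unknown constant. The term $\tilde q_i$ is a finite sum of sinusoids with known distinct frequencies $\omega_{ij}>0$ and unknown amplitudes and phases. If agent $i$ is not an integrator, it has no such frequencies.

As in [1], agent $i$ measures only $\nabla f_i(y_i)$ and $r_i:=(Ly)_i$. An *LTI controller* has the form

$$u_i=-\nu_{i1}*\nabla f_i(y_i)-\nu_{i2}*r_i, \tag{2}$$

where $\nu_{i1},\nu_{i2}$ are real measures on $[0,\infty)$ whose Laplace transforms $K_{i1},K_{i2}$ converge absolutely in some right half-plane. This allows unstable dynamics, delays, and fractional integrals. The controller is *finite-dimensional* if $K_{i1}$ and $K_{i2}$ are rational.

*Definition 1:* An *LTI design* assigns a controller (2) to each agent using local data only: its dynamics, its disturbance class, the weights of its edges, and the strong convexity modulus of its cost. The design is *network-independent* for a class of agents and disturbances if all solutions exist on $[0,\infty)$ and satisfy $y(t)\to y^*\mathbf 1$. This must hold for every $N$, all graphs and costs satisfying Assumptions 1 and 2, and all initial states of the agents.

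The negative results use only a small family of networks.

*Definition 2:* A *test ring* is a cycle of $N\ge3$ integrators with unit weights, one common disturbance class containing the constants, and costs

$$f_i(x)=b_ix\quad(i<N),\qquad f_N(x)=x^2/2.$$

A design *passes the ring test* if $y(t)\to y^*\mathbf 1$ for every $N$, all $b_i$, all constant $q_i$, and all $y(0)$.

Agents $1,\dots,N-1$ have the same local data on all test rings, so they use one pair of transfer functions, denoted $(K_1,K_2)$. The controller of agent $N$ may be different. The closed loop is a linear Volterra equation, and its solutions are unique and exponentially bounded [16, Ch. 3]. A design that is network-independent for integrators with steps passes the ring test.

## III. GAIN BOUNDS AND HALF-ORDER CALCULUS

### A. A Bound on the Consensus Gain

*Lemma 1:* If an LTI design passes the ring test, then $K_2$ extends analytically to $\mathbb C_+$, and there is a constant $c_0$ such that

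$$|K_2(s)|\le c_0/s,\qquad 0<s\le1. \tag{3}$$

*Proof:* For an integer $0<l<N/2$, the vector $x_j=\sin(2\pi jl/N)$ satisfies $x_N=0$ and $Lx=\lambda x$, where $\lambda=4\sin^2(\pi l/N)$. Take $b=0$, $q=0$, and $y(0)=x$. The solution is $y(t)=\chi_\lambda(t)x$, along which both measurements of agent $N$ vanish, and

$$\hat\chi_\lambda(s)\,\bigl(s+\lambda K_2(s)\bigr)=1$$

for large $\operatorname{Re}s$. Since $\chi_\lambda$ is bounded, $\hat\chi_\lambda$ is analytic in $\mathbb C_+$. Hence $K_2$ extends meromorphically to $\mathbb C_+$, and $s+\lambda K_2$ has no zero there.

It follows that $W:=1+4K_2/s$ omits all the values $1-4/\lambda=-\cot^2(\pi l/N)$. These are dense in $(-\infty,0)$. If $W$ is constant, letting $s\to+\infty$ gives $W=1$ and $K_2=0$. Otherwise, $W$ is an open map into the Riemann sphere, so it omits the whole closed arc $[-\infty,0]$.

Thus $W$ is analytic, $\operatorname{Re}\sqrt W>0$ in $\mathbb C_+$, and $W>0$ on the positive axis. Harnack's inequality for $\operatorname{Re}\sqrt W$ gives $W(s)\le W(1)/s^2$ for $0<s\le1$. This proves (3) with $c_0=(W(1)+1)/4$. ∎

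*Remark 1:* Some restriction on the agents of [1] is unavoidable. For $\dot y_i=\varepsilon y_i+u_i$ with $\varepsilon>0$, the same argument shows that $1+4K_2/(s-\varepsilon)$ has no pole in $\mathbb C_+$. Then $K_2(\varepsilon)=0$, so $s-\varepsilon+\lambda K_2$ vanishes at $s=\varepsilon$, a contradiction. These agents therefore admit no network-independent LTI design, even without disturbances.

### B. Half-Order Operators

Let $k(t)=(\pi t)^{-1/2}$ and $Jx=k*x$. The operator $J$ has transfer function $s^{-1/2}$, and $J^2$ is ordinary integration. For $x\in C^1[0,T)$ and $t>0$, put

$$Dx=\frac{d}{dt}Jx=x(0)k+J\dot x.$$

We use the diffusive representation [17]. Let $\mu(da)=da/(\pi\sqrt a)$ on $(0,\infty)$, so that $k(t)=\int\exp(-at)\,\mu(da)$. Define

$$\langle x\rangle_a(t)=\int_0^ta\exp(-a\tau)\,x(t-\tau)\,d\tau.$$

If $x$ is extended by zero to negative times, $\langle x\rangle_a$ is an average of its past values under a probability measure. Its time derivative is $a(x-\langle x\rangle_a)$. Integration by parts gives

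$$x-\langle x\rangle_a=x(0)\exp(-at)+\int_0^t\exp(-a\tau)\,\dot x(t-\tau)\,d\tau.$$

Consequently,

$$Jx=\int a^{-1}\langle x\rangle_a\,\mu(da),\qquad Dx=\int\bigl(x-\langle x\rangle_a\bigr)\,\mu(da), \tag{4}$$

and, uniformly on compact subsets of $(0,T)$,

$$\|\langle x\rangle_a\|\le c\min\{1,a\},\qquad \|x-\langle x\rangle_a\|\le c\min\{1,1/a\}. \tag{5}$$

These bounds justify the uses of Fubini's theorem below. For $\omega>0$, (4) yields

$$D\exp(\mathrm i\omega t)=\sqrt{\mathrm i\omega}\,\exp(\mathrm i\omega t)+\int\frac{a\exp(-at)}{a+\mathrm i\omega}\,\mu(da), \tag{6}$$

where the last term is at most $|\dot k(t)|/\omega=O(t^{-3/2})$ in modulus. Finally, splitting $J\dot x$ at time $t-h$ and integrating the earlier part by parts gives

$$\|Dx(t)\|\le2k(h)\sup_{[0,t]}\|x\|+2\sqrt h\sup_{[t-h,t]}\|\dot x\|,\qquad0<h<t. \tag{7}$$

For (7), it suffices that $x$ be absolutely continuous on $[0,t]$ and $C^1$ for positive times.

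The first part of the next lemma is a known convexity inequality for Volterra operators, related to Zames–Falb multipliers [16], [18]. The second was suggested by Vigon's theorem on products of Wiener–Hopf factors [19]. We prove both directly.

*Lemma 2:* Let $x\in C^1[0,T)$.

1) If $\Phi$ is $C^1$ and $\bar m$-strongly convex with $\Phi(0)=0$, then
$$\nabla\Phi(x)^\top Dx\ge D[\Phi(x)]+\frac{\bar m}2\int\|x-\langle x\rangle_a\|^2\mu(da).$$

2) Let $x$ be scalar, and let $\varphi$ be $C^1$ and nondecreasing with $\varphi(0)=0$. For each $t_0\in(0,T)$, the integral $\int_{t_0}^tDx\,D[\varphi(x)]\,d\tau$ is bounded below for $t\in[t_0,T)$.

*Proof:* 1) Strong convexity gives

$$\nabla\Phi(x)^\top(x-\langle x\rangle_a)\ge\Phi(x)-\Phi(\langle x\rangle_a)+\frac{\bar m}2\|x-\langle x\rangle_a\|^2.$$

By Jensen's inequality, $\Phi(\langle x\rangle_a)\le\langle\Phi(x)\rangle_a$. Now integrate against $\mu$ and use (4).

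2) Let $U(x)=\int_0^x\varphi$ and $U^\sharp(x)=x\varphi(x)-U(x)$. Convexity of $U$ means that

$$U(x_1)+U^\sharp(x_2)-x_1\varphi(x_2)\ge0, \tag{8}$$

with equality when $x_1=x_2$. Write $U,U^\sharp,\varphi$ for these functions evaluated along $x(t)$. Averaging (8) over past values in both variables shows that

$$G_{aa'}:=\langle U\rangle_a+\langle U^\sharp\rangle_{a'}-\langle x\rangle_a\langle\varphi\rangle_{a'}\ge0.$$

Averaging in one variable, with the other equal to $x(t)$, gives

$$U-\langle U\rangle_a\le\varphi\cdot(x-\langle x\rangle_a),\qquad U^\sharp-\langle U^\sharp\rangle_{a'}\le x\cdot(\varphi-\langle\varphi\rangle_{a'}).$$

Differentiating $G_{aa'}$ and inserting these bounds, we obtain

$$\dot G_{aa'}\le(a+a')\,(x-\langle x\rangle_a)(\varphi-\langle\varphi\rangle_{a'}).$$

Therefore, by (4),

$$\int_{t_0}^tDx\,D\varphi\,d\tau\ge-\iint\frac{G_{aa'}(t_0)}{a+a'}\,\mu(da)\mu(da').$$

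By (5) and the equality case of (8), $G_{aa'}(t_0)\le c\min\{1,\,a+a',\,1/a+1/a'\}$. This bound is symmetric, so it suffices to consider $a\le a'$. The region $a'\le1$ contributes at most $c\,\mu((0,1])^2$. The region $a'>1$ contributes at most

$$c\int\min\{1,1/a\}\,\mu(da)\int_1^\infty\frac{\mu(da')}{a'}<\infty.$$

The double integral is thus finite. ∎

The last lemma is a standard consequence of Matignon's stability analysis [20].

*Lemma 3:* Let $Q(\zeta)$ be a strictly proper rational matrix with no pole in the closed sector $|\arg\zeta|\le\pi/4$, including $\zeta=0$. Then $Q(\sqrt s)$ is the Laplace transform of a function bounded in norm by $c\min\{t^{-1/2},t^{-3/2}\}$.

*Proof:* For some $\theta\in(\pi/2,\pi)$, there is no pole with $|\arg\zeta|\le\theta/2$. The inversion integral can thus be taken over the contour $\Gamma$ formed by the rays $\arg s=\pm\theta$. On $\Gamma$, we have $\|Q(\sqrt s)\|\le c|s|^{-1/2}$, which gives the first bound. The second follows from $\|Q(\sqrt s)-Q(0)\|\le c|s|^{1/2}$ and $\int_\Gamma\exp(st)\,ds=0$. ∎

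## IV. MAIN RESULTS

### A. Limits of Network-Independent Design

On a test ring, consider two experiments with $y(0)=0$.

- In the *disturbance experiment*, $q_1=1$, the other $q_i$ vanish, and $b=0$. The output is $y^d$, and $y^*=0$.
- In the *cost experiment*, $b_1=-1$, the other $b_i$ vanish, and $q=0$. The output is $y^o$, and $y^*=1$.

**Theorem 1:** Suppose that an LTI design passes the ring test. Then the following hold on each fixed test ring.

1) $K_1$ and $K_2$ are not both rational.

2) If $\|y^d(t)\|=O(t^{-\alpha})$ and $\|y^o(t)-\mathbf 1\|=O(t^{-\beta})$ with $\alpha,\beta\in(0,1)$, then $\alpha+\beta\le1$. Moreover, these errors are not both $o(t^{-1/2})$.

3) If both errors are $O(t^{-1/2})$, then $|K_1(s)|\asymp s^{-1/2}$ and $|K_2(s)|\asymp s^{-1}$ as $s\to0^+$.

4) If the step in the disturbance experiment is replaced by the ramp $q_1(t)=t$, then $y_1$ is unbounded.

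*Proof:* Let $\mathbf K_j=\operatorname{diag}(K_{1j},\dots,K_{Nj})$, $H=\operatorname{diag}(0,\dots,0,1)$, and $b_N=0$. With $y(0)=0$, the closed loop reads

$$(sI+\mathbf K_1H+\mathbf K_2L)\,\hat y=\hat q-\mathbf K_1b/s.$$

For large $\operatorname{Re}s$, the matrix on the left is invertible. Let $\Theta$ be the first column of its inverse. Then

$$s\hat y^d=\Theta,\qquad s\hat y^o=K_1\Theta,\qquad s\Theta_1+K_2(L\Theta)_1=1.$$

Define $E_d=s\hat y^d_1$, $E_o=s(L\hat y^o)_1$, and $F=s\hat y^o_1$. The last three relations imply

$$K_1E_d=F,\qquad K_2E_o=K_1(1-sE_d). \tag{9}$$

Since both outputs converge, $E_d,E_o,F$ are analytic in $\mathbb C_+$. By the final value theorem, they tend to $0,0,1$, respectively, as $s\to0^+$. In particular, $K_1=F/E_d$ extends meromorphically, and (9) holds throughout $\mathbb C_+$. Thus $K_2E_dE_o=F(1-sE_d)\to1$, and Lemma 1 gives

$$\liminf_{s\to0^+}\frac{|E_d(s)|\,|E_o(s)|}{s}\ge\frac1{c_0}. \tag{10}$$

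1) By (9), $|K_1|\to\infty$ and $|K_2/K_1|\to\infty$ as $s\to0^+$. If both functions were rational, $K_2$ would have at least a double pole at zero, contrary to (3).

2) If a continuous signal $x$ is $O(t^{-\alpha})$ with $0<\alpha<1$, then $s\hat x(s)=O(s^\alpha)$ as $s\to0^+$. The same holds with $o$ in place of $O$. Both claims now follow from (10).

3) Here $E_d,E_o=O(\sqrt s)$, so (10) forces $|E_d|\asymp|E_o|\asymp\sqrt s$. Apply (9).

4) The ramp response satisfies $s\hat y_1=E_d/s$ for large $\operatorname{Re}s$. If $y_1$ were bounded, this identity would hold in $\mathbb C_+$, and $E_d/s$ would be bounded as $s\to0^+$. Since $E_o\to0$, this contradicts (10). ∎

Part 1 reduces to the three-integrator mechanism of [8]–[10] once the double pole is known to be forced. The inequality (10) is what survives for controllers of arbitrary order.

*Remark 2:* Affine costs are not essential. Suppose that all agents share $(K_1,K_2)$ and that convergence on rings is required only for $f_i=h(x-b_i)^2/2$, with $h>0$ unknown. Then $1/(s+hK_1+\lambda K_2)$ is analytic in $\mathbb C_+$ for every ring eigenvalue $\lambda$, so $K_1,K_2$ are meromorphic there. Letting $h\to0$, Hurwitz's theorem shows that $s+\lambda K_2$ has no zero outside the discrete set of their poles. Such a set does not affect the open mapping argument, so (3) holds.

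For $h=1$, a uniform step has error transform $E_d/s$, with $E_d=1/(s+K_1)$. Taking $b$ to be an eigenvector with $\lambda>0$ gives $E_o=K_1/(s+K_1+\lambda K_2)$ in the same way. Since $\lambda K_2E_dE_o=1-sE_d-E_o\to1$, the bound (10) holds again, with $\lambda c_0$ in place of $c_0$.

Part 1 also restricts smooth nonlinear controllers of the general form considered in [1].

**Corollary 1:** On every test ring, let agents $1,\dots,N-1$ use one finite-dimensional controller

$$\dot\xi_i=\gamma_1(\xi_i,\nabla f_i(y_i),r_i),\qquad u_i=\gamma_2(\xi_i,\nabla f_i(y_i),r_i),\qquad\xi_i(0)=0,$$

where $\gamma_1,\gamma_2$ are $C^1$ and vanish at the origin. Let agent $N$ use another such controller, and put $\theta=(y(0),b,q)$ with $q$ constant. Then, for some $N$, there is no function $\varrho(t)\to0$ such that $\|y(t)-y^*\mathbf 1\|\le\varrho(t)\|\theta\|$ for all $t\ge0$ and all $\theta$ in a neighborhood of zero.

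*Proof:* The data $\theta=0$ give the zero solution, and $y^*=-\sum_ib_i$ is linear in $\theta$. Differentiating at $\theta=0$ for each fixed $t$, we see that such a bound passes to the linearized closed loop. If it held for every $N$, the linearized controllers would form a finite-dimensional design passing the ring test. ∎

### B. Global Optimization Design

Theorem 1 indicates that a single order of integration must be shared between the two tasks. We give half to each:

$$\begin{cases}\sigma_i=\nabla f_i(y_i)+r_i+Jr_i,\\[2pt] \dot\xi_{ij}=-\omega_{ij}\eta_{ij}+\sigma_i,\quad\dot\eta_{ij}=\omega_{ij}\xi_{ij},\quad\xi_{ij}(0)=\eta_{ij}(0)=0,\\[2pt] u_i=-J\bigl(\sigma_i+\sum_j\dot\xi_{ij}\bigr).\end{cases} \tag{11}$$

This has the form (2), with

$$K_{i1}=\frac{\Pi_i}{\sqrt s},\qquad K_{i2}=\Bigl(1+\frac1{\sqrt s}\Bigr)K_{i1},\qquad\Pi_i=1+\sum_j\frac{s^2}{s^2+\omega_{ij}^2}.$$

Its only parameters are the local disturbance frequencies.

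**Theorem 2:** Under Assumptions 1–4, for every initial state of the agents, every solution of (1) and (11) is defined on $[0,\infty)$ and satisfies $y(t)\to y^*\mathbf 1$. The signals $z_i,\sigma_i,\xi_{ij},\eta_{ij}$, and $u_i$ are bounded.

*Proof:* The closed loop is a Volterra equation in $(z,y)$ with locally integrable kernels and continuous nonlinearities. Hence a solution exists on a maximal interval $[0,T)$, and it is unbounded if $T<\infty$ [16, Ch. 12]. Take any such solution, which is $C^1$ by (1), and fix $t_0\in(0,T)$.

*Step 1 (Conversion).* Put $e=y-y^*\mathbf 1$, $z_i^*=-A_i^{-1}B_iy^*$, $\bar z_i=z_i-z_i^*$, and

$$g_i=\nabla f_i(y^*),\qquad d_i=q_{i0}-C_iz_i^*-\phi_i(y^*). \tag{12}$$

With $\varphi_i(x)=\phi_i(y^*+x)-\phi_i(y^*)$, the agents satisfy

$$\dot{\bar z}_i=A_i\bar z_i+B_ie_i,\qquad\dot e_i=-C_i\bar z_i-\varphi_i(e_i)+d_i+\tilde q_i+u_i. \tag{13}$$

Since $\mathbf 1^\top g=0$, there is a vector $w^*$ with $Lw^*=-g$. The function

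$$\Phi(e)=\sum_i\bigl[f_i(y^*+e_i)-f_i(y^*)-g_ie_i\bigr]+\tfrac12e^\top Le$$

is $\bar m$-strongly convex and satisfies $\Phi(e)\ge\bar m\|e\|^2/2$. Setting $w=Je$, we have

$$\sigma=\nabla\Phi(e)+L(w-w^*). \tag{14}$$

Let $v=De=\dot w$ and $\vartheta_i=D\bar z_i$. Apply $J$ to (13) and differentiate. Because $J^2$ is integration, for $t>0$ we obtain

$$\begin{aligned}\dot\vartheta_i&=A_i\vartheta_i+B_iv_i+\bar z_i(0)\dot k,\\ \dot v_i&=-C_i\vartheta_i-D[\varphi_i(e_i)]-\sigma_i-\sum_j\dot\xi_{ij}+d_ik+D\tilde q_i+e_i(0)\dot k.\end{aligned} \tag{15}$$

By (6), there are unforced solutions $(\xi_{ij}^*,\eta_{ij}^*)$ of the oscillators in (11) such that $D\tilde q_i=\sum_j\dot\xi_{ij}^*+O(t^{-3/2})$. Put $\bar\xi_{ij}=\xi_{ij}-\xi_{ij}^*$, $\bar\eta_{ij}=\eta_{ij}-\eta_{ij}^*$, and $p_i=v_i+\sum_j\bar\xi_{ij}$. Then

$$\dot p_i=-C_i\vartheta_i-D[\varphi_i(e_i)]-\sigma_i+d_ik+O(t^{-3/2}).$$

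*Step 2 (Energy estimate).* Consider the nonnegative functional

$$V=\frac12\sum_i\Bigl[p_i^2+\vartheta_i^\top P_i\vartheta_i+\sum_j(\bar\xi_{ij}^2+\bar\eta_{ij}^2)\Bigr]+\frac12(w-w^*)^\top L(w-w^*)+J[\Phi(e)].$$

By Assumption 4, $p_i=v_i$ whenever agent $i$ is not an integrator. The terms containing $C_i\vartheta_i$ therefore cancel in $\dot V$ by Assumption 3. The terms containing $\sigma$ sum to $-v^\top\sigma$. Write

$$\mathcal E(t)=\int\|e-\langle e\rangle_a\|^2\mu(da).$$

By (14) and part 1 of Lemma 2, on $[t_0,T)$ we have

$$\dot V\le-\frac{\bar m}2\mathcal E-\sum_iDe_i\,D[\varphi_i(e_i)]+k\,d^\top p+c\,t^{-3/2}\sqrt V. \tag{16}$$

The factor $k$ is not integrable, so the term $k\,d^\top p$ needs a separate estimate. We have $p=\dot\psi$, where $\psi_i=w_i+\sum_j\bar\eta_{ij}/\omega_{ij}$. The Cauchy–Schwarz inequality gives

$$\|w\|^2\le(J1)\,J[\|e\|^2]\le c\sqrt t\,V.$$

Hence $\|\psi\|\le c\,t^{1/4}\sqrt V$ for $t\ge t_0$. Since $t^{1/4}k$ is bounded and $t^{1/4}|\dot k|$ is integrable on $[t_0,\infty)$, integration by parts yields

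$$\Bigl|\int_{t_0}^tk\,d^\top p\,d\tau\Bigr|\le c\max_{[t_0,t]}\sqrt V.$$

Integrating (16) and using part 2 of Lemma 2, we get

$$V(t)+\frac{\bar m}2\int_{t_0}^t\mathcal E\,d\tau\le c+c\max_{[t_0,t]}\sqrt V.$$

Thus $V$ is bounded and $\mathcal E$ is integrable on $[t_0,T)$.

*Step 3 (Convergence).* The bound on $V$ bounds $v$ on $[t_0,T)$. So $v^0:=J\dot e=v-e(0)k$ is bounded on $[0,T)$. From $e=e(0)+Jv^0$ and the monotonicity of $k$,

$$\|e(t+h)-e(t)\|\le2\sup\|v^0\|\int_0^hk\,d\tau\le c\sqrt h.$$

In particular, $e$ and $z$ are bounded on finite intervals, and so $T=\infty$.

Since $\mathcal E$ is integrable, $e-\langle e\rangle_a\in L^2(0,\infty)$ for almost every $a$. For such $a$, the derivative of $\langle e\rangle_a$ is in $L^2$, so $\langle e\rangle_a$ is uniformly continuous, as is $e$. Barbalat's lemma gives $e-\langle e\rangle_a\to0$.

Suppose that $\|e(t_n)\|\ge\varepsilon>0$ for some sequence $t_n\to\infty$. By Jensen's inequality and (4),

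$$\int a^{-1}\|\langle e\rangle_a(t_n)\|^2\mu(da)\le J[\|e\|^2](t_n)\le c.$$

Fatou's lemma then gives $\varepsilon^2\int a^{-1}\mu(da)\le c$. This integral diverges at zero, a contradiction. Hence $e\to0$, and $\bar z_i\to0$ because $A_i$ is Hurwitz.

*Step 4 (Boundedness).* The bound on $V$ and (14) show that $\vartheta_i,\sigma_i,\xi_{ij},\eta_{ij}$, and $\dot\xi_{ij}$ are bounded for $t\ge t_0$. Let $M(t)=\max_{[0,t]}\|\dot e\|$ and $0<h<1$. Applying (7) to $\varphi_i(e_i)$ in (15) gives

$$\|\dot v^0(t)\|\le c\bigl(k(h)+\sqrt h\,M(t)\bigr),\qquad t\ge1,$$

with $c$ independent of $h$. By (15), $\dot v^0=O(t^{-1/2})$ near zero, so (7) also applies to $v^0$. Using it with window length one, together with $\dot e=Dv^0$, we find

$$\|\dot e(t)\|\le c\bigl(k(h)+\sqrt h\,M(t)\bigr),\qquad t\ge2.$$

Choosing $h$ with $c\sqrt h\le1/2$ shows that $M$ is bounded. Then $u$ is bounded by (13). ∎

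*Remark 3:* Without sinusoids, (11) is simply

$$\dot\zeta_i=r_i,\qquad u_i=-\zeta_i-J\bigl(\nabla f_i(y_i)+r_i\bigr).$$

A nonzero $\zeta_i(0)$ acts as a step disturbance and is rejected. The zero-sum initialization of the integral states used in [1] and [3] is therefore unnecessary.

*Remark 4:* For integrators with sinusoids only, the usual passivity argument [3], [5] gives a finite-dimensional network-independent design. In (11), replace $Jr_i$ by $\int_0^tr_i$ and delete $J$ from the formula for $u_i$. Choose unforced oscillations with $\sum_j\dot\xi_{ij}^*=\tilde q_i$, and take $v=e$ and $w=\int_0^te$. Then $V$ without its last term satisfies $\dot V=-e^\top\nabla\Phi(e)\le-\bar m\|e\|^2$. Hence $e\in L^2$ and $\dot e$ is bounded, so $e\to0$.

### C. The Convergence Rate

**Theorem 3:** In addition to Assumptions 1–4, suppose that each $\nabla f_i$ is differentiable at $y^*$, and let $H=\operatorname{diag}(f_i''(y^*))$. Then every solution of (1) and (11) satisfies

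$$\lim_{t\to\infty}\sqrt{\pi t}\,\bigl(y(t)-y^*\mathbf 1\bigr)=\ell,$$

where, with $g$ and $d$ given by (12), $\ell$ is the unique solution of

$$L\ell=-g,\qquad\mathbf 1^\top H\ell=\mathbf 1^\top d. \tag{17}$$

*Proof:* Define the remainders

$$\delta_{1i}=\nabla f_i(y_i)-g_i-H_{ii}e_i,\qquad\delta_{2i}=\varphi_i(e_i)-\phi_i'(y^*)e_i.$$

By Theorem 2, they are bounded and are $o(\|e(t)\|)$ as $t\to\infty$. Let

$$Z_i=\frac{s+\phi_i'(y^*)+C_i(sI-A_i)^{-1}B_i}{\Pi_i},\qquad n_i=e_i(0)-C_i(sI-A_i)^{-1}\bar z_i(0),$$

and put $Z=\operatorname{diag}(Z_i)$ and $\Pi=\operatorname{diag}(\Pi_i)$. Note that $\delta_{2i}=0$ whenever $\Pi_i\ne1$. Transforming (11) and (13) therefore gives

$$\Delta\hat e=\Psi-\hat\delta_1-\sqrt s\,\hat\delta_2, \tag{18}$$

where

$$\Delta=H+L+\frac L{\sqrt s}+\sqrt s\,Z,\qquad\Psi=\sqrt s\,\Pi^{-1}\Bigl(n+\hat{\tilde q}+\frac ds\Bigr)-\frac gs.$$

*Step 1 (The inverse of $\Delta$).* Each $Z_i$ has nonnegative real part in $\mathbb C_+$. If $\Pi_i=1$, this follows from Assumption 3. Otherwise, it follows from $1/Z_i=1/s+\sum_js/(s^2+\omega_{ij}^2)$. Since $H\succeq H_0$, for $s\in\mathbb C_+$ and $x\in\mathbb C^N$ we have

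$$\operatorname{Re}\bigl(s^{-1/2}\,\bar x^\top\Delta x\bigr)\ge\operatorname{Re}(s^{-1/2})\,\bar x^\top(H+L)x\ge\frac{\bar m\|x\|^2}{\sqrt{2|s|}}.$$

Thus $R:=\Delta^{-1}$ satisfies $\|R\|\le\sqrt2/\bar m$ in $\mathbb C_+$. Being rational in $\sqrt s$, it has no pole in the closed sector of Lemma 3. At infinity, $R=O(|s|^{-3/2})$.

Write $R=R_0+O(\sqrt s)$ near zero. The identities $R\Delta=\Delta R=I$ give $R_0L=LR_0=0$ and

$$s^{-1/2}RL=I-R_0H+O(\sqrt s). \tag{19}$$

Multiplying (19) by $\mathbf 1$ shows that $R_0H\mathbf 1=\mathbf 1$. Hence $R_0=\mathbf 1\mathbf 1^\top/(\mathbf 1^\top H\mathbf 1)$.

*Step 2 (The linear response).* We claim that $R\Psi$ has no pole at a nonzero $s$ with $\operatorname{Re}s\ge0$. The poles of $\hat{\tilde q}_i$ are cancelled by zeros of $\Pi_i^{-1}$. The only other candidates are the zeros of $\Pi_i$, at which $\hat{\tilde q}_i$ is regular. These occur only for integrators, for which $\sqrt s/\Pi_i=\sqrt s\,Z_i/s$. The identity

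$$R\sqrt s\,Z=I-R(H+L+L/\sqrt s)$$

shows that they produce no pole, which proves the claim.

Near zero, $\Pi=I+O(s^2)$. Using $-g=Lw^*$ and (19), we obtain

$$R\Psi=\frac\ell{\sqrt s}+O(1),\qquad\ell=R_0d+(I-R_0H)w^*.$$

This vector solves (17), and the solution is unique because $\mathbf 1^\top H\mathbf 1>0$.

Lemma 3 now applies to $R\Psi-\ell/\sqrt s$, to $R$, and to $\sqrt s\,R$. Denoting their inverse transforms by $\rho_0,\rho_1,\rho_2$, we deduce from (18) that

$$e=\ell k+\rho_0-\rho_1*\delta_1-\rho_2*\delta_2,\qquad\|\rho_j(t)\|\le c\min\{t^{-1/2},t^{-3/2}\}.$$

*Step 3 (The remainders).* Splitting the integral at $t/2$ gives

$$\int_0^t\|\rho_j(t-\tau)\|\,\tau^{-1/2}d\tau\le c\,t^{-1/2},\qquad t\ge1.$$

Given $\varepsilon>0$, choose $t_\varepsilon\ge1$ such that $\|\delta_j(\tau)\|\le\varepsilon\|e(\tau)\|$ for $\tau\ge t_\varepsilon$ and $j=1,2$. Let $S(t)=\max_{0\le\tau\le t}\sqrt\tau\|e(\tau)\|$. For $t\ge2t_\varepsilon$,

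$$\sqrt t\,\|e(t)-\ell k(t)\|\le c_\varepsilon/t+c\,\varepsilon S(t),$$

where $c$ does not depend on $\varepsilon$. Taking $c\varepsilon\le1/2$ shows that $S$ is bounded. Letting $t\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

The test rings satisfy the hypotheses of Theorem 3. By Theorem 1, the rate $t^{-1/2}$ is therefore optimal among network-independent LTI designs.

## V. EXAMPLES

*Example 1:* Apply the controller of [1, eq. (24)] to a test ring, with a first-order internal model for steps and $M_i=G_i=-\varsigma$. Then

$$K_2=\frac{\kappa(s+\varsigma)(s+\kappa)}{s^2}.$$

Each mode used in Lemma 1 has characteristic polynomial $s^3+\lambda\kappa(s+\varsigma)(s+\kappa)$. By the Routh criterion, it is Hurwitz exactly when $\lambda>\varsigma/(\varsigma+\kappa)$. For $\kappa=15$ and $\varsigma=2$, the threshold is $2/17\approx0.118$. Since $4\sin^2(\pi/19)\approx0.108$, every test ring with $N\ge19$ is unstable. This is consistent with [1], where $\kappa$ may depend on the network. For fixed $\varsigma$, it must grow at least in proportion to $N^2$.

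*Example 2:* Apply the controller of Remark 3 to a test ring of any size. Solving (17) for the two experiments of Section IV-A gives

$$y_j^d(t)=\frac{1+o(1)}{\sqrt{\pi t}},\qquad y_j^o(t)=1+\frac{1-j/N+o(1)}{\sqrt{\pi t}},\qquad j=1,\dots,N.$$

Hence $E_d(s)E_o(s)/s\to1$, so (10) is attained up to its constant. These expansions hold for each fixed $N$. We do not claim that the remainders are uniform in $N$.

## VI. CONCLUSION

For integrator agents with the measurements and cost assumptions of [1], the three basic disturbance types behave differently under network-independent LTI control. Sinusoids can be rejected by a finite-dimensional design. Steps require an infinite-dimensional one, and the best worst-case rate for twice differentiable costs is $t^{-1/2}$. Ramps cannot be rejected in addition. The rate-optimal controller for steps also applies globally to the nonlinear agents of Assumption 3.

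The lower bounds do not cover time-varying gains, additional communication or measurements, or a known positive lower bound on every local curvature. It remains open how many controller states are needed to approximate the half-order design on networks of a prescribed size.
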